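# Minimizing the Trials of Real-Time Search: The Worst Case in Unknown Deterministic Domains of Width $k$ Is Exactly $2^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Real-time search methods learn a shortest path over repeated trials. In directed domains, the number of trials often matters most, because every trial needs a reset. We determine this number for unknown, finite, deterministic domains in which the goal is reachable from every state. A domain has width $k$ if an agent with a map needs $k$ trials to execute all of its actions. We present KESTREL, a method that moves in real time, plans for linear time between trials, and certifies a shortest path after at most $2^k$ trials, regardless of the size of the domain. We prove that $2^k$ is exactly the best possible guarantee, even for randomized methods with unlimited computation. Acyclic domains can still require $2^{\Omega(\sqrt k)}$ trials. Given admissible heuristic values and an upper bound on the optimal cost, only the actions whose f-values are within the bound count towards the width. Finally, we exhibit tasks with known optimal cost that take 16 trials with exact start distances but unboundedly many, for every method, with their goal-distance heuristics alone.

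## Introduction

Real-time search methods, such as Learning Real-Time A* (LRTA*) (Korf 1990), compute little between moves and improve their paths from one trial to the next. Furcy and Koenig (2000) showed experimentally that FALCONS, which uses estimates of both start distances and goal distances, needs substantially fewer trials than LRTA*. They proposed to apply it to real-time control, where setting up a trial is expensive and domains are typically directed. In undirected domains, an agent can undo every move that does not end the trial. In directed domains, an untried action can put much of the domain out of reach until the next reset. How many trials are then really necessary?

The guarantees that we know of grow with the size of the domain. For example, an agent that always heads for an untried action needs at most one trial per action. An agent with a map can do much better, since a few long walks may cover all actions. We call the smallest number of such walks the *width*. It is a standard quantity in program testing (Ntafos & Hakimi 1979). Tirinzoni, Al-Marjani, and Kaufmann (2022) used a weighted version of it to bound the episodes of reinforcement learning with known deterministic transitions. For unknown transitions, they allowed one additional episode per action and time step. Deng and Papadimitriou (1999) and Albers and Henzinger (2000) studied unknown directed graphs, but bounded the travel cost in strongly connected ones, where no resets are needed.

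We, on the other hand, determine how many trials are needed without a map. For finite, deterministic, safely explorable domains of width $k$, the worst case is exactly $2^k$. The upper bound is independent of the number of states and the action costs. It is attained by KESTREL, a method that does not know $k$, computes about as much per move as LRTA*, and plans for linear time between trials. The lower bound holds for all methods, whether real-time or not.

These results also concern reinforcement learning with deterministic transitions. They show that resets can be bounded independently of the size of a task, but that no learner always stays within a polynomial of the resets that an informed agent needs. They also give a formal reason for the start-distance estimates of FALCONS. We construct tasks with known optimal cost in which exact start distances reduce the number of trials from unbounded to constant, although A* would compute the same distances for itself.

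## Definitions

A domain has finitely many states, including $s_{start}$ and $s_{goal}$, and finitely many actions. Action $a$ leads from state $tail(a)$ to state $head(a)$ at cost $c(a)>0$. The goal has no actions. We write $sd(s)$ and $gd(s)$ for the start and goal distances of state $s$, and $C^*$ for the cost of a shortest path from the start to the goal. A *trial* is a walk from the start to the goal.

Heuristic knowledge consists of fixed values $g(s)$ and $q(a)$. They are admissible iff $0\le g(s)\le sd(s)$ and $0\le q(a)\le c(a)+gd(head(a))$. An ordinary heuristic $h$ corresponds to $q(a)=c(a)+h(head(a))$. The f-value of an action is
$$f(a):=g(tail(a))+q(a).$$

For a threshold $\theta$, an action is *relevant* iff $f(a)\le\theta$. The *contour* $D_\theta$ is the set of actions that lie on walks of relevant actions from the start. Its *width* $k(\theta)$ is the smallest positive number of such walks that together contain all of $D_\theta$. These walks may repeat actions and end anywhere. The width of the domain is $k(\infty)$. If $\theta\ge C^*$, then admissibility implies that $D_\theta$ contains every shortest path.

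A method *certifies* a path when it announces that a path of actions it has executed is a shortest path. Announcements must be correct in all domains that satisfy our assumptions.

## Assumptions

Throughout, actions are deterministic, heuristic values are admissible, and the domain is safely explorable, that is, the goal is reachable from every state. The agent observes the name of its current state, the list of its actions, and their heuristic values. It learns the head and cost of an action by executing it, and may remember everything that it has observed. In our lower bounds, state names and the order of actions reveal none of the hidden choices.

## Edge Counting: A Naive Approach

Small width does not help LRTA* or FALCONS. Consider a single directed path of $n$ unit-cost actions with zero-initialized values. Both methods raise the h-value of the start by only one per trial. They thus need more than $n$ trials to detect convergence, although the width is one.

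Edge Counting (Koenig & Simmons 1996) does not wait for values to propagate. It always executes an action of the current state that it has executed least often, and it always reaches the goal in safely explorable domains. Each wrong turn therefore attracts only its share of the visits to a state.

**Edge Counting can leave too early:** Consider states $s_0,\dots,s_n$ with start $s_0$. There are forward actions from $s_i$ to $s_{i+1}$, an action from each $s_i$ with $i\ge1$ back to $s_0$, and an action from $s_0$ to the goal. The width is one. Suppose that ties are broken against forward actions. The first forward action is then executed at most $T$ times in $T$ trials, and every other one at most half as often as the previous one. Reaching $s_n$ takes at least $2^{n-1}$ trials. Edge Counting keeps leaving a region in which it could have stayed.

## KESTREL: The Final Version

KESTREL applies Edge Counting to strongly connected components instead of states. Computing a component takes linear time (Tarjan 1972), which is too long for one move. However, an agent on a known cycle can circle while it computes, much as an agent can use identity actions to gain planning time (O'Ceallaigh & Ruml 2015). It turns out that plain Edge Counting suffices whenever the agent is not aware of such a cycle.

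Figure 1 shows the method. The *count* of an action is its number of executions in Steps 2 to 4, over all trials. The *known graph* $K$ consists of the actions with positive counts. The current state is always denoted by $s$.

> 1. Before the trial, mark all states that lie on cycles of $K$. Begin at $s_{start}$.
> 2. If $s$ has a relevant action with count zero, then execute one and go to 2.
> 3. If $s$ is marked or was visited earlier in this trial, then let $C$ be the strongly connected component of $s$ in the current graph $K$. Otherwise, let $C:=\{s\}$.
> 4. If a state of $C$ has a relevant action with count zero, then select one. Otherwise, select a relevant action with the smallest count among those that leave $C$. If there is none, go to 5. Walk within $C$ to the selected action, execute it, and go to 2.
> 5. Reach the goal with Edge Counting, using all actions and separate counters.
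>
> **Figure 1: One Trial of KESTREL with Threshold $\theta$**

**Theorem 1** *Each trial of KESTREL terminates. KESTREL can be implemented with time $O(b)$ per move, where $b$ is the number of actions of the current state, and time $O(1+|D_\theta|)$ between trials.*

**Theorem 2** *After $2^{k(\theta)}$ trials, $K=D_\theta$. If $\theta\ge C^*$, then KESTREL can certify a shortest path at that point. In particular, with $\theta=\infty$ it needs at most $2^k$ trials in a domain of width $k$.*

**KESTREL acts in real time:** Only the computation of a component, of the selected action, and of routes within the component to that action can take long. We spread this work over many moves, during which the agent stays in $C$.

If $s$ is marked, the agent follows actions, stored in Step 1, that stay in the component that $s$ had before the trial. Otherwise, $s$ was visited earlier in the trial, and the agent repeats in each state the action that it last executed there. Starting from $s$, these actions were last executed at increasing times, so they lead back to $s$. Repeating them does not change this cycle.

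**KESTREL terminates:** Suppose that Step 5 is never reached. Eventually, $K$ stops changing and the agent stays in one component of $K$. It then reaches Step 3 in a state that it has visited before, so $C$ is this component. Step 4 now enlarges $K$, leaves $C$, or goes to Step 5, a contradiction. This proves Theorem 1. ∎

**KESTREL needs at most $2^{k(\theta)}$ trials:** Suppose that $a^*\in D_\theta$ has count zero after $T$ trials. Let $U$ be the set of states from which $tail(a^*)$ can be reached by relevant actions. It contains the start. Call an action of $D_\theta$ an *exit* iff it leaves $U$. No relevant action enters $U$ from outside. Thus, a walk of relevant actions contains at most one exit, and the number $r$ of exits is at most $k(\theta)$.

If $s\in U$ in Step 3, then $C\subseteq U$. In this case, either $tail(a^*)\in C$ or some relevant action leads from $C$ to $U\setminus C$. Step 5 is therefore reached only outside of $U$. Every trial executes exactly one exit before Step 5, and
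$$T=\sum_{e\text{ exit}}x(e),$$
where $x(e)$ is the count of $e$ after $T$ trials.

Consider an exit $e$ with $x(e)\ge2$ and its last counted execution, say in trial $\tau(e)$. Step 4 selected $e$ as an action with the smallest count leaving some set $C$, which had no relevant action with count zero. Hence $tail(a^*)\notin C$, and some relevant action $e'$ leads from $C$ to $U\setminus C$. The count of $e'$ at that moment was at least $x(e)-1$.

Let $K^-$ be the known graph at the beginning of trial $\tau(e)$. We claim that $e'$ had not yet been executed in this trial, and that $K^-$ contains no path from $head(e')$ to $C$.

- If $C$ was computed as a component, then even the current known graph had no such path. An earlier execution of $e'$ in this trial would have produced one.
- Otherwise, $C=\{s\}$ for an unmarked state that was visited for the first time in this trial. Then $e'$ was executed only in earlier trials and belongs to $K^-$. A path back to $s$ in $K^-$ would have caused $s$ to be marked.

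By the claim, no earlier trial executed $e'$ twice. Thus, at least $x(e)-1$ earlier trials executed $e'$ and subsequently an exit. Write $e\to d$ if exit $d$ was used by one of these trials. Exits with $x(e)\le1$ have no outgoing arrows. For all exits,
$$x(e)\le 1+\sum_{d:\,e\to d}x(d).\tag{1}$$
Every arrow $e\to d$ has two properties:

(a) At the end of trial $\tau(e)$, the known graph has a path from $tail(e)$ to $tail(d)$, namely through $C$ and $e'$.

(b) At the beginning of trial $\tau(e)$, it has no path from $tail(d)$ to $tail(e)$. Otherwise, $K^-$ would have a path from $head(e')$ through $tail(d)$ to $C$.

The arrows form no cycle. To see this, consider a simple cycle of arrows, possibly of length one. Its exits have different values of $\tau$, since each trial uses one exit. Let $e$ have the largest value, and let $e\to d$ be its arrow in the cycle. Property (a) of the other arrows gives a path from $tail(d)$ to $tail(e)$ that is known before trial $\tau(e)$. This contradicts (b).

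We can therefore number the exits $e_1,\dots,e_r$ so that all arrows point to smaller indices. By (1) and induction, $x(e_i)\le2^{i-1}$. Hence $T\le2^r-1<2^{k(\theta)}$, as required.

Finally, the agent can recognize that $K=D_\theta$, since this holds iff no state visited before Step 5 has a relevant action with count zero. If $\theta\ge C^*$, then $K$ contains a path to the goal of cost at most $\theta$. This path proves to the agent that $\theta\ge C^*$, and thus that a shortest path in $K$ is a shortest path of the domain. One final shortest-path computation finds it. This proves Theorem 2. ∎

## KESTREL Is Optimal

An exponential bound might look like an artifact of counting. We now show that it cannot be improved by even one trial.

**Theorem 3** *For every $k\ge1$ and every deterministic method, there is a domain of width $k$, with zero heuristic values and at most $4^k$ states, in which the method has neither executed all actions nor certified a path after $2^k-1$ trials. For every randomized method and $\varepsilon>0$, the same holds with probability at least $1-\varepsilon$ in some larger domain of width $k$. With width $k+1$, one can also ensure that none of these trials follows a shortest path.*

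**The domains:** There are $L:=2^k-1$ layers. Layer $i$ consists of a hub $p_i$ and a complete binary tree of depth $k-1$, directed away from its root $r_i$. The start is $r_1$, and there is one more state $r_{L+1}$.

Every leaf of layer $i$ has two actions in a hidden order. Its *forward* action leads to $r_{i+1}$. Its *side* action is a self-loop, except at one *secret* leaf, where it leads to $p_i$. The path from $r_i$ to the secret leaf is the *secret path*. The $k-1$ subtrees that hang off it are the *branches* of the layer.

Hub $p_i$ has an action to $r_i$ and, if $i>1$, actions to the roots of the branches of layer $i-1$. State $r_{L+1}$ has actions to the roots of the branches of layer $L$, and a *final* action to the goal. We also call this state $p_{L+1}$. The final action costs $4^k$, and all other actions cost one.

Let $C_i$ consist of $p_i$, the secret path of layer $i$, and the branches of layer $i-1$, as far as they exist. The sets $C_1,\dots,C_{L+1}$ and the goal are the strongly connected components. For $i\le L$, exactly $k$ actions leave $C_i$: the $k-1$ actions into the branches of layer $i$ and the forward action of its secret leaf. All of them lead to $C_{i+1}$. No walk uses two actions that leave the same component, while one walk can cover the insides of all components. Thus, the width is exactly $k$.

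**Deterministic methods fail:** An adversary makes the hidden choices during the first $2^k-1$ trials. It declares the first action executed at each leaf to be the forward action. It picks the secret leaf of layer $i$ only when the agent first reaches $p_{i+1}$, or at the end if this never happens. Until then, every side action executed in layer $i$ is a self-loop. It picks a leaf whose side action has not been executed.

Such a leaf exists. Before the choice, the agent has reached neither $p_i$ nor $p_{i+1}$, so every trial visits only one leaf of layer $i$. The side action of a leaf can be executed only from the second trial that visits the leaf onward. Executing all $2^{k-1}$ side actions would thus take $2^k$ trials.

When the agent first reaches $p_{i+1}$, it is in $C_{i+1}$ and cannot reach $p_i$ in the same trial. The first visits to $p_{L+1},p_L,\dots,p_1$ therefore occur in strictly increasing trials. Hence $p_1$ is still unvisited after $L=2^k-1$ trials.

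The method cannot certify a path while some action is unexecuted. Redirecting that action to the goal at cost one gives a safely explorable domain that agrees with all observations. Its shortest path avoids the final action and is shorter than every path of the original domain.

For the last claim of the theorem, add a unit-cost shortcut from $p_1$ to the goal. The width becomes $k+1$, and every shortest path visits $p_1$.

**Randomized methods fail:** Connect $M$ copies in series, so that the goal of one copy is the start of the next. Draw the hidden choices of each copy independently and uniformly from the $\Gamma$ possibilities. Fix the random bits of the method. Each first execution of an action yields an *answer*, namely its outcome, and each copy gives at most $B$ answers. Both $\Gamma$ and $B$ depend only on $k$.

Given the history, each copy is uniformly distributed over the possibilities that agree with its answers. If a copy has answered like the adversary so far, its next answer thus does so with probability at least $1/\Gamma$. We may generate answer $i$ of copy $j$ from an independent uniform number $\xi_{ij}\in[0,1]$, in such a way that $\xi_{ij}\le1/\Gamma$ then yields the answer of the adversary.

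With probability at least $1-(1-\Gamma^{-B})^M$, some copy $j$ has $\xi_{ij}\le1/\Gamma$ for all $i\le B$. Every trial crosses this copy once, so its state $p_1$ is unvisited after $2^k-1$ trials. The arguments about certification and shortcuts apply to it as before. Choose $M$ so that the probability is at least $1-\varepsilon$. Averaging over the random bits and the domains yields one fixed domain with this guarantee. This proves Theorem 3. ∎

## Hiding One Secret Behind Another

The previous construction uses cycles and about $T^2$ states to force $T$ trials. A recursive construction can either remove the cycles or reduce the size to almost $T$.

**Theorem 4** *For every $k\ge6$ and every deterministic method, there is an acyclic domain of width at most $k$, with zero heuristic values and $2^{O(k)}$ states, in which none of the first $2^{\sqrt{2k/3}-2}$ trials follows a shortest path. Without the bound on the number of states, this also holds for randomized methods with probability at least $1-\varepsilon$.*

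**Theorem 5** *For infinitely many $m$ and every deterministic method, there is a domain with $m$ actions, zero heuristic values, and width $O(\log^2m)$ in which the method needs $\Omega(m/\log m)$ trials to follow a shortest path.*

A *$(t,w)$-gadget* is a finite family of graphs. Each has an entry, an end without actions, and one *spare* action whose head is left open. We require two properties:

1. In every member, $w$ walks from the entry cover all actions. One finishes with the spare action, and the others finish at the end.
2. An adversary can answer any agent, consistently with some member, so that its first $t$ passes from the entry do not execute the spare action.

An entry with two actions in a hidden order, one spare and one to the end, is a $(1,2)$-gadget.

**Doubling the delay without cycles:** Given an acyclic $(t,w)$-gadget with $t=2^{c-1}$, we build an acyclic $(2t,w+3c+1)$-gadget.

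Its entry is the root of a complete binary tree of depth $c$, with leaves $1,\dots,2^c$ from left to right and one secret leaf $\lambda$. It also contains a *track* of copies $G_0,G_1,\dots,G_{2^c}$ of the old gadget. The end $j_i$ of $G_i$ is the entry of $G_{i+1}$. The last end is the new end, and the spare action of $G_0$ is the new spare action.

Each leaf $i\ne\lambda$ has one action, to $j_i$. Leaf $\lambda$ has one action, to the entry of $G_0$. Call a tree state *ordinary* iff it is not on the path from the root to $\lambda$. For $i\ne\lambda$, let $z_i$ be the highest ordinary state whose leftmost leaf is $i$. The spare action of $G_i$ leads to $z_i$. That of $G_\lambda$ leads to $j_\lambda$.

This graph is acyclic. A topological order lists the secret path, then $G_0$, and then, for $i=1,2,\dots$, the inner states of $G_i$, the ordinary states with leftmost leaf $i$ from top to bottom, and $j_i$.

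During the first $t$ passes, the adversary declares every visited leaf to be ordinary and runs a separate old adversary in each $G_i$ with $i\ge1$. No spare action is executed, so each pass visits one leaf. The adversary then picks an unvisited leaf as $\lambda$ and fixes these copies consistently. It runs the old adversary in the untouched copy $G_0$ for another $t$ passes. This establishes Property 2.

For Property 1, we give an integer flow that is positive on all actions, which then decomposes into paths. Send $w+3c+1$ units into the root. One unit enters each of the $c$ subtrees off the secret path. The remaining $w+2c+1$ units cover $G_0$. One of them takes its spare action, and $w+2c$ continue on the track.

Every ordinary state of height $\eta$ is to carry $\eta+2$ units. An inner one sends $\eta+1$ units to its left child and one to its right child. Leaf $i$ sends its two units to $j_i$. The ordinary states that receive only one unit from their parents are exactly the states $z_i$. Each obtains its missing $\eta+1\le c$ units through the spare action of $G_i$.

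It remains to check that the track can supply these units. Consider the ordinary states whose leftmost leaves are at most $i$. They return all of their flow to the track at or before $j_i$, except for single units sent to right children of ancestors of leaf $i$. There are at most $c$ such units. Thus, at least $w+c$ units enter every copy. Of these, $w$ cover the copy, and the others duplicate covering paths to its spare action or its end, as needed.

Iterating gives a $(2^c,w_c)$-gadget with $2^{O(c^2)}$ states, where
$$w_c=\tfrac12(3c^2+5c+4)\le\tfrac32(c+1)^2\qquad\text{for }c\ge1.$$
Take $c=\lfloor\sqrt{2k/3}\rfloor-1$. Give all actions cost one and direct the spare action to the goal. Connect the end to the goal by an action whose cost exceeds the number of states. Every shortest path then uses the spare action. Randomized methods are handled by copies in series, exactly as before. This proves Theorem 4. ∎

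**Doubling the delay with few actions:** If cycles are allowed, then the track needs only $G_0$ and $G_1$. All ordinary leaves lead to the entry of $G_1$. The spare action of $G_1$ leads to a hub, which has actions to the roots of the $c$ subtrees off the secret path. The adversary is unchanged, since the hub is not reached in the first $t$ passes and no pass can enter $G_0$ twice.

Now $w+c+1$ walks suffice. Send $w+1$ of them through $G_0$ to cover it, so that $w$ continue and cover $G_1$. The walk that reaches the hub can return to it through $G_1$ repeatedly. It covers the hub and all subtrees before it proceeds to the end. Another $c$ walks cover the actions from the secret path into the subtrees.

The number of actions satisfies $m_c=2m_{c-1}+\Theta(2^c)$. Thus, $\Theta(c2^c)$ actions and width $O(c^2)$ give delay $2^c$. Attaching the goal as above proves Theorem 5. ∎

## The Role of the f-Values

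Theorem 2 charges only for the contour, but needs a threshold $\theta\ge C^*$. The cost of any trial provides one. We now show how to search for the best threshold, and why the g-values in the f-values matter.

**Theorem 6** *Assume integer costs, and let $k$ be the largest width $k(\theta)$ over the integers $1\le\theta\le C^*$. Without knowing $k$ or $C^*$, one can certify a shortest path in at most $2^{k+1}(2\lceil\log_2C^*\rceil+1)$ trials. Every method needs $\Omega(\log C^*)$ expected trials in some domains with $k\le2$.*

**Theorem 7** *For every $n$, there is a distribution over acyclic domains with $O(n)$ states, a common consistent heuristic $h$, and a common known cost $C^*$, with the following properties. With $g=sd$, KESTREL with $\theta=C^*$ certifies a shortest path after at most 16 trials. With $g=0$, every method needs at least $(\sqrt n-1)/3$ expected trials to follow or certify one.*

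For $g=sd$, the contour $D_{C^*}$ consists of the actions whose f-values in the sense of A* are at most $C^*$. A* searches within this contour without being given any start distances (Dechter & Pearl 1985). Theorem 7 shows that a real-time search method that is not given them cannot bound its trials by any function of the width of this contour.

**The threshold can be found:** We combine budget doubling with exponential search, following Helmert *et al.* (2019). A *test* of $\theta$ with budget $B$ runs KESTREL from scratch for $B$ trials. It *fails* if $K\ne D_\theta$ afterwards. Otherwise, either $K$ contains a path to the goal of cost at most $\theta$ and we certify a shortest path, or $\theta<C^*$ and we call $\theta$ *low*.

For each budget $B=2,4,8,\dots$, test $\theta=1,2,4,\dots$ until a test fails. Then bisect between the last low threshold, or zero, and the failed one until they are adjacent. No threshold $\theta\ge C^*$ is low, so each budget is used for at most $2\lceil\log_2C^*\rceil+1$ tests. For $B=2^k$, Theorem 2 shows that only thresholds above $C^*$ fail. The integer $C^*$ then stays strictly between the two bounds, so the search must end with a certificate. The budgets sum to less than $2^{k+1}$.

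For the lower bound, take a unit-cost path $s_n,s_{n-1},\dots,s_0$ with start $s_n$, followed by an action of cost $3n$ to the goal. Let $g(s_j)=n-j$. Each $s_j$ with $j\ge1$ also has a *probe* with q-value $2j$. All other heuristic values are zero. Draw $J$ uniformly from $\{1,\dots,n\}$.

- For $j>J$, the probe leads to the goal at cost $3n$.
- For $j=J$, it leads to the goal at cost $2J$.
- For $j<J$, it is a self-loop of cost $2j$.

Then $C^*=n+J$ and $k\le2$. A trial reveals only how the index of its first probe compares with $J$. Thus, a deterministic method executes probe $J$ within $T$ trials for at most $2^T-1$ values of $J$. Averaging extends the resulting $\Omega(\log n)$ bound to randomized methods. This proves Theorem 6. ∎

**Goal-distance heuristics are not enough:** The states are *forks* $w_0,\dots,w_n$, junctions $u_1,\dots,u_{n+1}$, and two *sides* for each block $i=1,\dots,n$. The start is $w_0$. One side of each block, chosen at random, is *good*. We specify the actions with their *penalties*:

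- For $i<n$, fork $w_i$ has two actions of penalty 0 in random order. The *right* one leads to the good side of block $i+1$, and the *wrong* one leads to $u_{i+1}$.
- For $i\le n$, junction $u_i$ has an action of penalty $n-\max(i-2,0)$ to each side of block $i$.
- Each side of block $i$ has a *safe* action of penalty 0 to $u_{i+1}$ and a *probe* of penalty 1. The probe leads to $w_i$ from the good side and to the goal from the bad side.
- States $w_n$ and $u_{n+1}$ lead to the goal with penalties 0 and 2, respectively.

All random choices are uniform and independent. Let $h$ decrease by one at each step of the sequence $w_0$, $u_1$, the sides of block 1, $w_1$, $u_2$, and so on, ending with $w_n$, $u_{n+1}$, and $h(s_{goal})=0$. The cost of action $a$ is its penalty plus $h(tail(a))-h(head(a))$. Costs are positive and $h$ is consistent. The value $q(a)=c(a)+h(head(a))$ equals $h(tail(a))$ plus the penalty, so it reveals no random choice.

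By induction on $i$, the smallest total penalties are $i-1$ for the good side of block $i$, $n$ for its bad side, $i$ for $w_i$, and $\max(i-2,0)$ for $u_i$. The unique shortest path has penalty $n$ and visits all forks. For $g=sd$, the contour $D_{C^*}$ therefore contains all actions except for the bad probes and the action of $u_{n+1}$.

Four walks cover this contour. One is the shortest path. Two use junctions and safe actions, through all good and all bad sides, respectively. The last uses wrong actions, junctions, and good probes. Theorem 2 now gives $2^4=16$ trials.

Next, let $g=0$. Let $T$ be the number of trials until all forks have been visited, and assume that its expectation is finite. Call the first probe executed in block $i$ *blind* if the right action of $w_{i-1}$ has not yet been executed. At that moment, both sides are equally likely to be good, so a blind probe ends the trial with probability one half. The number $N$ of blind probes thus satisfies $E[N]\le2E[T]$. Let $R$ be the number of forks whose first executed action is wrong. Then $R\le n$ and $E[R]=n/2$.

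Cut the sequence of forks before every $w_i$ whose block has a blind probe. Within each of the $N+1$ pieces, a fork is first visited only after the right action of the previous fork has been executed. Since the domain is acyclic, a wrong first action postpones this visit to a later trial. Each piece therefore contributes at most $T$ to $R$, and $R\le(N+1)T$. Hence
$$N+1+T\ge2\sqrt R\ge2R/\sqrt n.$$
Taking expectations gives $3E[T]+1\ge\sqrt n$. This proves Theorem 7. ∎

## Discussion of Results and Future Work

LRTA* sees the successors of its current state, and FALCONS also sees the predecessors. Neither ability, nor any fixed lookahead, defeats the lower bounds of Theorems 3 and 4 if we allow more states. Give each action a long private outgoing corridor, and give each state a long private incoming corridor for every action name. The hidden choices then decide only which corridors are joined, and the agent sees a joint only after it has committed to the action. Unjoined corridors are unreachable, so the width is unchanged. The costs of the expensive actions are increased accordingly.

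The proof of Theorem 2 also gives a local guarantee. KESTREL executes an action of the contour within $2^r$ trials if only $r$ actions of the contour leave the set of states from which relevant actions can reach it. It thus discovers a shortest path in the contour quickly whenever there are few irreversible ways to miss each of its actions, even if the contour as a whole is wide.

Several questions remain. Our bounds for acyclic domains, $2^{\Omega(\sqrt k)}$ and $2^k$, do not match. We showed that each of the two factors in Theorem 6 is necessary, but not that their product is. KESTREL is optimal in its worst-case number of trials, but we make no such claim for its travel cost, which circling increases, and we have not evaluated it experimentally. Finally, none of our upper bounds covers probabilistic actions.

## Conclusions

We determined the worst-case number of trials needed to certify a shortest path in an unknown, finite, deterministic, and safely explorable domain. If an agent with a map needs $k$ trials to execute all actions, then the answer is exactly $2^k$, regardless of the size of the domain. KESTREL attains this bound with real-time moves and linear-time planning between trials. Given an upper bound on the optimal cost, admissible f-values replace the width of the domain with the width of a contour. On some tasks, their start-distance component saves an unbounded number of trials that no successor-selection rule can save with the given goal-distance heuristics alone.
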